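# Forked Policy Iteration: Two Tries per Action Give Dimension-Free Robustness under Linear Q^π Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic Frozen Policy Iteration [Xia et al., 2026] learns an ε-optimal policy from a reference policy with concentrability $C^*$, provided that all Q-functions are within $\kappa=\widetilde O(\varepsilon/(\sqrt d H))$ of linear. It labels each state-action pair with one rollout. We ask what a second rollout would buy. Repeating an action twice barely reduces noise, yet we show that it removes both $d$ and $C^*$ from the tolerated misspecification. Our algorithm, *Forked FPI*, forks the trajectory during the last $O(\log\log C^*)$ steps before the active horizon and updates its critic with the product of the resulting residuals. For every fixed $\gamma>0$ and even $m\ge2$, it tries each action at most $m$ times per visit, runs in polynomial time, uses a number of samples linear in $d$, and tolerates
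$$\kappa=H\Big(\frac{\varepsilon}{16H^2|\mathcal A|^{1/(m-1)}}\Big)^{1+\gamma}.$$
A variant for odd $m$ tolerates $\kappa=\varepsilon/(16H(C^*)^{1/(m+1)})$ with any number of actions. Under the planted constraint satisfaction conjecture, the exponent $1/(m+1)$ is optimal for polynomial-time learners with sample size linear in $d$. Under the same conjecture, the number of tries that such learners need at fixed $H$ and ε is $\log\min\{|\mathcal A|,C^*\}/\log(1/\kappa)$, up to an additive constant.

## 1 Introduction

Linear $Q^\pi$ realizability asks that the action-value function of every policy be within κ of a linear function of $d$ known features. Efficient algorithms for this setting typically lose $\sqrt d\,H\kappa$ in value, where $H$ is the horizon. The factor $\sqrt d$ undermines a main attraction of the assumption. Adding features never increases κ, but it can make the guarantee worse.

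Xia et al. [2026] introduced Stochastic FPI, which extends the Frozen Policy Iteration of Ke et al. [2026] to stochastic transitions. It fixes the policy one horizon at a time, from last to first. A reference policy $\pi_{\rm ref}$ carries the learner to the active horizon, and one rollout of the frozen policy supplies a regression label. Its misspecification error is again $\sqrt d\,H\kappa$.

The reference policy makes a better error possible in principle. The usual lower bound hides the reward in a region that is exponentially hard to find [Du et al., 2019], whereas $\pi_{\rm ref}$ visits every relevant region with probability about $1/C^*$. The remaining obstacle is computational. Least squares may accept a large error on such a region in exchange for a slightly better fit elsewhere. The known general remedy solves a nonconvex minimax problem [Amortila et al., 2024].

With unlimited resets there is an easy solution: average $\widetilde O(H^2/\kappa^2)$ rollouts from each sampled pair, and minimize the largest residual by linear programming. We ask how much of this repetition is needed. *How many times must an efficient learner try the same action from the same state to be robust to misspecification?*

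If the active horizon is treated as a regression problem under covariate shift, the answer turns out to be about $\log C^*/\log(1/\kappa)$. Our main finding is that an MDP allows far fewer. When there are few actions, two tries suffice however large $C^*$ is.

The reason is that the errors that matter occur in families. Suppose the optimal policy often reaches states where the critic is wrong. From their parents, a random action has a fair chance of reaching such a state, and a second try has a fair chance of reaching another. We therefore grow a small tree and multiply the residuals at its leaves. The expected product is a power of a norm. In this norm, the action taken $j$ levels above the returns costs a factor of only $|\mathcal A|^{1/m^j}$. All earlier distribution shift costs $(C^*)^{1/m^J}$, where $J$ is the depth. The action factors have a bounded product, and the last factor is constant at depth $\log_m\log C^*$.

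Theorem 1 gives the upper bounds, which are unconditional. They require the ability to repeat an action, which Stochastic FPI does not use. Theorem 2 gives a conditional lower bound for all polynomial-time learners with this ability.

## 2 Related Work

**Linear $Q^\pi$ realizability.** Lattimore et al. [2020], Yin et al. [2022] and Weisz et al. [2022] give algorithms that use a simulator. The last attains misspecification error $\widetilde O(\sqrt d\,H\kappa)$, with $H$ the effective horizon. Offline, Zheng [2026] efficiently tolerates $\kappa=O(\varepsilon/(H\sqrt{Cd}))$ under covariance coverage $C$. Our backward loop is that of Xia et al. [2026], and goes back to Policy Search by Dynamic Programming [Bagnell et al., 2003].

**Misspecification under distribution shift.** Amortila et al. [2024] show that least squares amplifies uniform misspecification by the square root of the density ratio. Their disagreement-based regression avoids this without repeated labels, and they leave computational efficiency open. Maran and Szepesvári [2026] relate the uniform error of least squares to a Lebesgue constant of the design. We know of no earlier polynomial-time guarantee in our setting that has a tolerance free of $d$ and $C^*$ and uses a bounded number of tries.

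**Techniques.** Multiplying independent residuals is the double-sampling idea of Baird [1995]. Sampled trees are classical in planning [Kearns et al., 2002], and our tree norm is a mixed norm in the sense of Benedek and Panzone [1961]. We handle clipping as in GLMtron [Kakade et al., 2011]. The lower bound uses the planted problems of Feldman et al. [2018] and a polynomial moment correction in the style of Diakonikolas et al. [2017]. Daniely et al. [2013] used random constraints in a similar way to trade samples against time.

## 3 Preliminaries

### 3.1 Markov Decision Processes

The MDP has finite, arbitrarily large layers $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$, stochastic transitions, rewards in $[0,1]$, and an initial distribution μ. We write $Q^\pi$ for the action-value function of π, and $V^\pi$ for its expected return from μ. Let $\pi^*$ be a deterministic optimal policy and $V^*=V^{\pi^*}$. The learner can evaluate a feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ and sample from $\pi_{\rm ref}$, which may be randomized. The map $\operatorname{clip}$ is projection onto $[0,1]$.

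### 3.2 Tries

The learner may start an *episode*, which visits a state drawn from μ. It may also *try* an action at a state it has visited. A try returns an independent reward and next state, and the next state counts as a new visit. An *$m$-try learner* tries each action at most $m$ times per visit. Its output is an ordinary policy, which acts without repeating anything.

For convenience we prepend stages $0,-1,\dots$, each with a single state. Every action leads to the next stage, and from stage 0 to a draw from μ. A try at stage 0 is thus the start of an episode.

### 3.3 Assumptions

We use the three assumptions of Xia et al. [2026].

**Assumption 1 (Realizability).** For each deterministic π and $h\in[H]$, some $\theta_h^\pi$ satisfies $|Q^\pi-\langle\phi,\theta_h^\pi\rangle|\le\kappa$ on $\mathcal S_h\times\mathcal A$.

**Assumption 2 (Boundedness).** $\|\phi(s,a)\|_2\le1$ and $\|\theta_h^\pi\|_2\le\sqrt d\,H$.

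**Assumption 3 (Concentrability).** For all $h,s,a$,
$$\mathbb P^{\pi^*}[s_h=s,a_h=a]\le C^*\,\mathbb P^{\pi_{\rm ref}}[s_h=s,a_h=a].$$

Summing over $a$ gives the same inequality for states.

## 4 Algorithm: Forked FPI

At the active horizon $h$, each iteration samples *leaves* $x_1,\dots,x_L\in\mathcal S_h\times\mathcal A$ in one of two modes. Each mode also specifies an even integer $r$, and we put $p=rL$.

**Tree mode ($m$ even, depth $J\ge1$).** Follow $\pi_{\rm ref}$ to stage $h-J+1$. The state reached, paired with a uniform action, is the root. At every node above stage $h$, try the node's action $m$ times. Each resulting state, paired with a fresh uniform action, is a child. The nodes at stage $h$ are the leaves. Here $L=m^{J-1}$, $r=m$ and $p=m^J$.

**Star mode ($m$ odd).** Follow $\pi_{\rm ref}$ to stage $h$. With probability $1/2$ draw the action from $\pi_{\rm ref}$, and otherwise take the greedy action for the current parameter. This pair is the only leaf. Here $L=1$ and $r=p=m+1$.

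**Algorithm 1** Forked FPI

**Require:** a mode and a number of iterations $n$. Set $\eta=\sqrt{d/n}$.

For $h=H,\dots,1$:

1. Set $\theta_1=0$.
2. For $t=1,\dots,n$:
   - Sample leaves $x_1,\dots,x_L$.
   - Try $x_1$ exactly $r-1$ times and every other leaf $r$ times. Continue each try with the frozen policy $\widehat\pi$. Let $y_{i,l}$ be the $l$-th return from $x_i$, counted from stage $h$ and divided by $H$.
   - Set $\theta_{t+1}=\theta_t-\eta G_t$, where
$$G_t=\phi(x_1)\prod_{i,l}\big(\operatorname{clip}\langle\phi(x_i),\theta_t\rangle-y_{i,l}\big).$$
3. Draw τ uniformly from $[n]$, and freeze $\widehat\pi(s)=\arg\max_a\langle\phi(s,a),\theta_\tau\rangle$ on $\mathcal S_h$.

Return $\widehat\pi$.

Ties are broken by a fixed rule. In both modes this is an $m$-try learner. It makes at most $npH^2$ tries, and each costs $O(|\mathcal A|d)$ arithmetic operations apart from calls to φ and $\pi_{\rm ref}$.

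## 5 Analysis

We first show that the leaves define a seminorm (Lemma 1) that controls the loss of the greedy policy (Lemma 2). We then show that the updates make the critic's error small in this seminorm (Lemmas 3 and 4).

In Sections 5.1–5.3, fix $h$ and condition on the completed phases. The function $f=Q^{\widehat\pi}/H$ on $\mathcal S_h\times\mathcal A$ depends only on the frozen stages, so it is fixed. It takes values in $[0,1]$. Assumptions 1 and 2 give a fixed $\theta^\circ$ with
$$\|\theta^\circ\|_2\le\sqrt d,\qquad \xi:=\langle\phi,\theta^\circ\rangle-f,\qquad|\xi|\le\kappa/H.$$
Let $e_t=\operatorname{clip}\langle\phi,\theta_t\rangle-f$, and let $\pi_t$ be greedy for $\theta_t$. Write $\mathbb E_t$ for expectation given everything before iteration $t$.

### 5.1 The Tree Norm

For $g:\mathcal S_h\times\mathcal A\to\mathbb R$, define
$$\|g\|_t=\Big(\mathbb E_t\prod_{i=1}^L|g(x_i)|^r\Big)^{1/p}.$$
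Clearly $\|g\|_t\le\sup|g|$.

**Lemma 1.** *The map $\|\cdot\|_t$ is a seminorm. For all $g,g'$,*
$$\mathbb E_t\Big[|g'(x_1)|\,|g(x_1)|^{r-1}\prod_{i>1}|g(x_i)|^r\Big]\le\|g'\|_t\,\|g\|_t^{p-1}.\tag{1}$$

*Proof.* In star mode, $\|\cdot\|_t$ is an $L_p$ seminorm. In tree mode, put $T_0g=|g|$. For a pair $x$ at stage $h-j$, with $1\le j<J$, define
$$T_jg(x)=\Big(\mathbb E\big[(T_{j-1}g(x'))^{m^j}\,\big|\,x\big]\Big)^{1/m^j},$$
where $x'$ is a random child of $x$. The $m$ subtrees below a node are conditionally independent and identically distributed. By induction on $j$, the conditional expectation of the product of $|g|^m$ over the leaves descending from $x$ is $(T_jg(x))^{m^{j+1}}$. Hence
$$\|g\|_t=\Big(\mathbb E\big[(T_{J-1}g(x_{\rm root}))^p\big]\Big)^{1/p}.\tag{2}$$
Minkowski's inequality at each level shows that this is a seminorm.

For (1), we may assume $g,g'\ge0$. For $u\ge0$,
$$\mathbb E_t\prod_i\big(g(x_i)+ug'(x_i)\big)^r\le\big(\|g\|_t+u\|g'\|_t\big)^p.$$
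Both sides are polynomials in $u$ and agree at $u=0$, so their derivatives at 0 satisfy the same inequality. The law of the leaves is invariant under automorphisms of the tree, and these act transitively on the leaves. The derivative on the left is therefore $rL=p$ times the left side of (1). The derivative on the right is $p$ times the right side of (1). □

### 5.2 Change of Measure

Define the amplification factor
$$\Lambda=\begin{cases}|\mathcal A|^{1/(m-1)}(C^*)^{1/p}&\text{in tree mode},\\ (C^*)^{1/p}&\text{in star mode}.\end{cases}$$

**Lemma 2.** *For every $t$,*
$$\mathbb E^{\pi^*}\big[f(s_h,\pi^*(s_h))-f(s_h,\pi_t(s_h))\big]\le2\Lambda\|e_t\|_t.$$

*Proof.* Clipping is monotone, so $\pi_t(s)$ maximizes $f(s,\cdot)+e_t(s,\cdot)$. The left side is therefore at most
$$\mathbb E^{\pi^*}|e_t(s_h,\pi^*(s_h))|+\mathbb E^{\pi^*}|e_t(s_h,\pi_t(s_h))|.\tag{3}$$

*Star mode.* By Jensen's inequality and Assumption 3, the $p$-th power of half of (3) is at most
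$$\frac{C^*}2\,\mathbb E^{\pi_{\rm ref}}\big[|e_t(s_h,a_h)|^p+|e_t(s_h,\pi_t(s_h))|^p\big]=C^*\|e_t\|_t^p.$$

*Tree mode.* For $s$ at stage $h-j$, put $M_j(s)=\max_aT_je_t(s,a)$. Then (3) is at most $2\,\mathbb E^{\pi^*}M_0(s_h)$.

Let $1\le j<J$, and let $s'$ be the successor of any pair $(s,a)$ at stage $h-j$. A maximum of nonnegative numbers indexed by $\mathcal A$ is at most $|\mathcal A|$ times their average. Thus
$$\mathbb E\,M_{j-1}(s')\le\big(\mathbb E\,M_{j-1}(s')^{m^j}\big)^{1/m^j}\le|\mathcal A|^{1/m^j}\,T_je_t(s,a)\le|\mathcal A|^{1/m^j}M_j(s).$$
Applying this along a trajectory of $\pi^*$ gives
$$\mathbb E^{\pi^*}M_0(s_h)\le|\mathcal A|^{\sum_{j=1}^{J-1}m^{-j}}\;\mathbb E^{\pi^*}M_{J-1}(s_{h-J+1}).$$
At the root, Jensen's inequality, Assumption 3 and (2) give
$$\mathbb E^{\pi^*}M_{J-1}(s_{h-J+1})\le\big(C^*\,\mathbb E^{\pi_{\rm ref}}M_{J-1}(s_{h-J+1})^p\big)^{1/p}\le(C^*|\mathcal A|)^{1/p}\|e_t\|_t.$$
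Finally, $\sum_{j=1}^Jm^{-j}\le1/(m-1)$. □

### 5.3 Critic Error Bound

**Lemma 3.** $\mathbb E_t\langle G_t,\theta_t-\theta^\circ\rangle\ge\|e_t\|_t^p-\|\xi\|_t\,\|e_t\|_t^{p-1}$.

*Proof.* Given the leaves, the returns are independent and $y_{i,l}$ has mean $f(x_i)$. The conditional mean of $G_t$ is therefore
$$\phi(x_1)\,e_t(x_1)^{r-1}\prod_{i>1}e_t(x_i)^r.$$
Put $w=\langle\phi,\theta_t\rangle$, so that $\langle\phi,\theta_t-\theta^\circ\rangle=w-f-\xi$. Since $f\in[0,1]$, the number $\operatorname{clip}(w)$ lies between $f$ and $w$. Hence $e_t(w-f)\ge e_t^2$. As $r$ is even, this gives
$$e_t^{r-1}\langle\phi,\theta_t-\theta^\circ\rangle\ge|e_t|^r-|\xi|\,|e_t|^{r-1}$$
pointwise. Evaluate at $x_1$ and multiply by $\prod_{i>1}e_t(x_i)^r\ge0$. Taking expectations and applying (1) proves the claim. □

**Lemma 4.** $\mathbb E\|e_\tau\|_\tau\le\kappa/H+(d/n)^{1/(2p)}$.

*Proof.* Every residual lies in $[-1,1]$, so $\|G_t\|_2\le1$. Thus
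$$\|\theta_{t+1}-\theta^\circ\|_2^2\le\|\theta_t-\theta^\circ\|_2^2-2\eta\langle G_t,\theta_t-\theta^\circ\rangle+\eta^2.$$
Summing over $t$ gives
$$\frac1n\sum_{t=1}^n\langle G_t,\theta_t-\theta^\circ\rangle\le\frac d{2\eta n}+\frac\eta2=\sqrt{d/n}.$$
Let $M=(\mathbb E\|e_\tau\|_\tau^p)^{1/p}$. Jensen's inequality gives $\mathbb E\|e_\tau\|_\tau^{p-1}\le M^{p-1}$. Since $\|\xi\|_t\le\kappa/H$, Lemma 3 yields
$$M^{p-1}(M-\kappa/H)\le\sqrt{d/n}.$$
If $M>\kappa/H$, the left side is at least $(M-\kappa/H)^p$. In either case $M\le\kappa/H+(d/n)^{1/(2p)}$. The claim follows from $\mathbb E\|e_\tau\|_\tau\le M$. □

### 5.4 Main Theorem

**Theorem 1.** *Under Assumptions 1–3, Forked FPI satisfies*
$$\mathbb E\big[V^*-V^{\widehat\pi}\big]\le2H\Lambda\Big(\kappa+H(d/n)^{1/(2p)}\Big).$$

*Proof.* The performance difference lemma [Kakade and Langford, 2002] states that
$$V^*-V^{\widehat\pi}=\sum_{h=1}^H\mathbb E^{\pi^*}\big[Q^{\widehat\pi}(s_h,\pi^*(s_h))-Q^{\widehat\pi}(s_h,\widehat\pi(s_h))\big].$$
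By Lemma 2, the $h$-th term is at most $2H\Lambda\|e_\tau\|_\tau$, with the error taken from phase $h$. Apply Lemma 4 conditionally on the completed phases, and sum over $h$. □

**Corollary 1 (PAC bounds).** *Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. In each case below, an $m$-try learner returns an ε-optimal policy with probability at least $1-\delta$, using $\widetilde O(npH^2)$ tries. In (a) and (b), $m\ge2$ is even and $\zeta=\varepsilon/(16H^2|\mathcal A|^{1/(m-1)})$.*

*(a) If $\kappa\le H\zeta^{1+\gamma}$ for some $\gamma>0$, then $p=O(m+(m/\gamma)\log C^*)$ and*
$$n\le\Big\lceil d\,(C^*)^2\max\big\{\zeta^{-2m},(C^*)^{2m/\gamma}\big\}\Big\rceil.$$

*(b) If $\kappa\le\varepsilon/(32H|\mathcal A|^{1/(m-1)})$, then $p\le m\log_2(2C^*)$ and $n=\lceil d(C^*)^2\zeta^{-2p}\rceil$.*

*(c) If $m$ is odd and $\kappa\le\varepsilon/(16H(C^*)^{1/(m+1)})$, then $p=m+1$ and $n=\lceil d(C^*)^2(16H^2/\varepsilon)^{2p}\rceil$.*

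*Proof.* Use tree mode in (a) and (b). In (c), use star mode and put $\zeta=\varepsilon/(16H^2)$. Take $n=\lceil d(C^*)^2\zeta^{-2p}\rceil$. Theorem 1 bounds the expected suboptimality by $\varepsilon/4$ whenever
$$\kappa\le H\zeta\,(C^*)^{-1/p}.\tag{4}$$

In (a), take the least $J\ge1$ with $(C^*)^{1/m^J}\le\zeta^{-\gamma}$, so that (4) holds. If $J=1$, then $p=m$. Otherwise minimality gives $(C^*)^{m/p}>\zeta^{-\gamma}$, so $\zeta^{-2p}<(C^*)^{2m/\gamma}$. Since $\zeta\le1/16$, this also bounds $p$. In (b), take the least $J\ge1$ with $(C^*)^{1/m^J}\le2$. In (c), condition (4) is the hypothesis.

By Markov's inequality, one run is $\varepsilon/2$-optimal with probability at least $1/2$. Make $\lceil\log_2(2/\delta)\rceil$ independent runs. By Hoeffding's inequality, $\widetilde O(H^2/\varepsilon^2)$ ordinary episodes estimate all their values to within $\varepsilon/4$, with probability at least $1-\delta/2$. Return the policy with the best estimate. □

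For fixed $m$ and γ, cases (a) and (c) run in polynomial time. Case (b) is quasi-polynomial overall, but its number of tries is still linear in $d$.

**Remark 1.** Uniform approximation was used only to obtain $\|\xi\|_t\le\kappa/H$. In tree mode with $J\ge2$, equation (2) gives $\|\xi\|_t\le\sup_xT_1\xi(x)$. With two tries, it therefore suffices that, from every state-action pair, the *root-mean-square* approximation error at the next state under a uniform action is at most κ. Individual states may be fitted badly.

## 6 A Lower Bound on the Number of Tries

We now show that a power of $\min\{|\mathcal A|,C^*\}$ must appear in the tolerance. The construction hides a rare good action among many mediocre ones, whose misspecification cancels its low-order moments.

### 6.1 The Hardness Assumption

A distribution $\mathsf Q$ on $\{\pm1\}^k$ is *$\ell$-wise uniform* if $\chi_S(z)=\prod_{j\in S}z_j$ has mean zero whenever $1\le|S|\le\ell$.

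A *clause* consists of distinct indices $i_1,\dots,i_k\in[N]$ and signs $b_1,\dots,b_k$. In a *null* clause, indices and signs are uniform. In a *$\mathsf Q$-planted* clause with secret $\sigma\in\{\pm1\}^N$, the indices are uniform and $b_j=z_j\sigma_{i_j}$ for an independent $z\sim\mathsf Q$.

**Conjecture 1 (Planted constraint satisfaction).** *Fix $\ell\ge2$, $\beta>0$, and an $\ell$-wise uniform $\mathsf Q$ with full support. No polynomial-time algorithm distinguishes $O(N^{(\ell+1)/2-\beta})$ null clauses from equally many $\mathsf Q$-planted clauses with a common uniform secret, with advantage $1/2$ for all large $N$.*

Feldman et al. [2018] prove the corresponding bound for statistical algorithms. Kothari et al. [2017] prove the corresponding refutation bound for sum-of-squares. Requiring full support excludes noiseless linear equations, which Gaussian elimination solves.

### 6.2 The Moment-Matching Lemma

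Write $u=u(z)=k^{-1/2}\sum_jz_j$.

**Lemma 5.** *Let $q>m$ be even and $\ell=q+1-m$. There are $B,c>0$, depending only on $m$ and $q$, such that for all large $k$ some finitely supported law $\mathsf P$ of $(z,v)\in\{\pm1\}^k\times[-\sqrt k,\sqrt k]$ satisfies the following.*

1. *$|v-u|\le B$ almost surely.*
2. *The marginal of $z$ has full support. The event $z=\mathbf 1$ has probability at least $ck^{-q/2}$, and $v=\sqrt k$ on this event.*
3. *$\mathbb Ev=m/2$, and $\mathbb E[v^j\chi_S(z)]=0$ for $0\le j\le m$ and $1\le|S|\le\ell$.*

*Proof.* Under $\mathsf P_0$, let $z$ be uniform and let $v$ be independent and uniform on $\{0,\dots,m\}$. Obtain $\mathsf P_1$ by replacing $v$ with $u$ whenever $|u|>B_0$, for a constant $B_0\ge1$. Put $\rho=2ck^{-q/2}$ and
$$\mathsf P_2=(1-\rho)\mathsf P_1+\rho\,{\rm Unif}\{(\mathbf1,\sqrt k),(-\mathbf1,-\sqrt k)\}.$$
Let $\psi=(u^iv^j)_{0\le i\le\ell,\,0\le j\le m}$ and $D=\mathbb E_{\mathsf P_2}\psi-\mathbb E_{\mathsf P_0}\psi$.

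We first make $D$ small. For uniform $z$, the variable $u$ is 1-subgaussian. Hence $\mathbb E_{\mathsf P_1}\psi$ is bounded, and $\mathbb E_{\mathsf P_1}\psi-\mathbb E_{\mathsf P_0}\psi\to0$ as $B_0\to\infty$, both uniformly in $k$. The two atoms cancel on monomials of odd total degree. Every other monomial has degree at most $q$, because $\ell+m=q+1$, so the atoms contribute at most $\rho k^{q/2}=2c$ to it. Taking $B_0$ large and $c$ small therefore makes $\|D\|_2$ arbitrarily small, uniformly in $k$.

Next we remove $D$ exactly. Let $\Gamma_k=\mathbb E_{\mathsf P_0}[\mathbb 1\{|u|\le1\}\psi\psi^\top]$. By the central limit theorem, $\Gamma_k$ converges to the same matrix with $u$ standard Gaussian. The limit is positive definite, since no nonzero polynomial spanned by ψ vanishes on $[-1,1]\times\{0,\dots,m\}$. So $\Gamma_k^{-1}$ is bounded for large $k$. Define
$$g=\mathbb 1\{|u|\le1\}\,\psi^\top\Gamma_k^{-1}D.$$
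Fix $B_0$ and $c$ so that, for all large $k$, we have $\rho\le1/2$ and $|g|\le1/4$ on the support of $\mathsf P_0$. Set $\mathsf P=\mathsf P_2-g\mathsf P_0$.

On $\{|u|\le1\}$ we have $\mathsf P=(1-\rho-g)\mathsf P_0\ge\mathsf P_0/4$, and elsewhere $\mathsf P=\mathsf P_2$. By construction $\mathbb E_{\mathsf P}\psi=\mathbb E_{\mathsf P_0}\psi$. In particular, $\mathsf P$ has total mass one and $\mathbb Ev=m/2$. Properties 1 and 2 hold with $B=B_0+m$ once $\sqrt k>B$.

Both $\mathsf P$ and $\mathsf P_0$ are invariant under permutations of the coordinates of $z$. The average of $\chi_S$ over the sets of size $i$ is a polynomial of degree $i$ in $u$. Hence $\mathbb E_{\mathsf P}[v^j\chi_S]=\mathbb E_{\mathsf P_0}[v^j\chi_S]=0$ in the stated range. □

### 6.3 Hardness Theorem

We call a learner *polynomial-time* if both it and its output policy run in time polynomial in $d$ and the length of a state description, with the other parameters fixed.

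**Theorem 2.** *Assume Conjecture 1. For every $m\ge2$ and even $q>m$, there is a constant $c'$ such that the following holds for every sufficiently large fixed $|\mathcal A|$ and every $\beta\in(0,1)$. No polynomial-time $m$-try learner using*
$$O\big(d^{\,1+(q-m)/2-\beta}\big)$$
*episodes finds a $0.1$-optimal policy with probability $0.9$ on all instances satisfying Assumptions 1–3 with*
$$H=1,\qquad C^*=|\mathcal A|,\qquad\kappa=c'|\mathcal A|^{-1/q}.$$

*Proof.* Take $\mathsf P$ from Lemma 5 with $\sqrt k=\lfloor(c|\mathcal A|/5)^{1/q}\rfloor$.

*The instances.* Fix $\sigma\in\{\pm1\}^N$ and let $d=N+1$. A state consists of a tag in $\{0,1\}^N$ and one clause per action. Under μ, the tag is uniform and the clauses are independently planted using the $z$-marginal of $\mathsf P$. For an action with clause $(i_j,b_j)_{j\le k}$, put $z_j=b_j\sigma_{i_j}$ and
$$\phi(s,a)=\frac1{\sqrt2}\Big(1,\ k^{-1/2}\sum_jb_j\mathbf e_{i_j}\Big).$$
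For each pair $(s,a)$ independently, draw $v(s,a)\sim\mathsf P(\cdot\mid z)$ once and for all. Rewards are Bernoulli with mean
$$\frac12+\frac{v(s,a)}{4\sqrt k}\in\Big[\frac14,\frac34\Big].$$

The features have norm one. The vector $\theta=\sqrt2\,(1/2,\ \sigma/(4\sqrt k))$ has norm at most $\sqrt d$, and $\langle\phi,\theta\rangle=1/2+u/(4\sqrt k)$. By property 1, every realization of the MDP has misspecification at most $B/(4\sqrt k)\le c'|\mathcal A|^{-1/q}$. The uniform reference policy gives $C^*=|\mathcal A|$. By property 2, with probability at least $1-e^{-5}$ over the state, some action has mean reward $3/4$. Hence $V^*>0.74$.

*Simulation.* Draw $(z,v)\sim\mathsf P$, and let $y\in\{0,1\}^m$ consist of $m$ independent rewards with the corresponding mean. Let $\mathsf Q_y$ be the law of $z$ given $y$. The probability of $y$ given $v$ is positive and is a polynomial of degree $m$ in $v$. By properties 2 and 3, each $\mathsf Q_y$ has full support and is $\ell$-wise uniform. The same is then true of $\mathsf Q=\bigotimes_y\mathsf Q_y$, which has constant arity $k2^m$.

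Suppose we are given clauses that are either all null or all $\mathsf Q$-planted. To simulate an episode, draw a fresh tag. For each action, draw $y$ from its marginal law, take a new input clause, and keep the block indexed by $y$. Answer the tries of this action with $y_1,\dots,y_m$.

In the planted case, each block and its rewards have the same joint law as at a previously unseen state of the random MDP. The simulation is therefore exact until a tag repeats. Over polynomially many episodes, a repeat has probability $o(1)$.

*The test.* Run the learner, and reject if it or its policy exceeds its budget. Evaluate the policy on 1000 further simulated episodes, and accept if the average reward is at least $0.575$.

In the planted case, the policy has value at least $0.64$ with probability at least $0.9-o(1)$. By Hoeffding's inequality, the test accepts with probability at least $0.89-o(1)$.

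In the null case, the rewards at a new state are independent of its description. Their mean is $1/2+m/(8\sqrt k)$, which is at most $0.51$ for large $|\mathcal A|$. The test accepts with probability at most $0.01$.

Each episode consumes $|\mathcal A|=O(1)$ clauses, and $1+(q-m)/2=(\ell+1)/2$. This contradicts Conjecture 1. □

For odd $m\ge3$, take $q=m+1$. At $H=1$ and $\varepsilon=0.1$, Corollary 1(c) tolerates a small constant times $(C^*)^{-1/(m+1)}$ with $O(d)$ episodes. By Theorem 2, tolerating a large constant times the same quantity requires $d^{3/2-o(1)}$ episodes. Star mode is therefore optimal up to a factor depending only on $m$.

**Corollary 2 (Number of tries).** *Fix $\alpha>0$, $H$, $m\ge2$ and $\varepsilon=\delta=0.1$. For sufficiently small κ, consider all instances with $\min\{|\mathcal A|,C^*\}\le\kappa^{-\alpha}$.*

- *If $m\ge\alpha+3$, some $m$-try learner succeeds in time ${\rm poly}(d,|\mathcal A|,C^*)$ with a number of tries linear in $d$.*
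- *If $m<\alpha-2$, then under Conjecture 1 no polynomial-time $m$-try learner succeeds with a number of episodes linear in $d$.*

*Proof.* For the first claim, choose an even $m'\in(\alpha+1,\alpha+3]$ and $\gamma>0$ with $(1+\gamma)\alpha<m'-1$. If $|\mathcal A|\le\kappa^{-\alpha}$, Corollary 1(a) with $m'$ tries tolerates $\Omega(\kappa^{(1+\gamma)\alpha/(m'-1)})$. If $C^*\le\kappa^{-\alpha}$, Corollary 1(c) with $m'-1$ tries tolerates $\Omega(\kappa^{\alpha/m'})$. Both exceed κ when κ is small.

For the second claim, let $q$ be the even member of $\{m+1,m+2\}$, and let $|\mathcal A|=\lfloor\kappa^{-\alpha}\rfloor$. Since $q<\alpha$, we have $c'|\mathcal A|^{-1/q}\le\kappa$ for small κ. Apply Theorem 2, padding the horizon with single-state stages of zero reward. □

## 7 Comparison and Discussion

Table 1: Tolerated misspecification, omitting constants and logarithms.

| Algorithm | Tolerance κ | Notes |
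|---|---|---|
| Weisz et al. [2022] | $\varepsilon/(\sqrt dH)$ | Unlimited resets, no reference policy |
| Xia et al. [2026] | $\varepsilon/(\sqrt dH)$ | No resets |
| Zheng [2026] | $\varepsilon/(\sqrt{Cd}H)$ | Offline, covariance coverage |
| Corollary 1(a) | $H\big(\varepsilon/(H^2\lvert\mathcal A\rvert)\big)^{1+\gamma}$ | Two tries, polynomial time |
| Corollary 1(b) | $\varepsilon/(H\lvert\mathcal A\rvert)$ | Two tries, quasi-polynomial time |
| Corollary 1(c) | $\varepsilon/\big(H(C^*)^{1/(m+1)}\big)$ | Fixed odd $m$, polynomial time |

**The cost of robustness.** Our sample bounds are linear in $d$, but their powers of $C^*$, $H$ and $1/\varepsilon$ exceed those of Stochastic FPI. Some dependence on $C^*$ is necessary. The two-action instances of Du et al. [2019] require $\Omega(2^H)$ samples at $\kappa=\Omega(\sqrt{H/d})$, even with a simulator, and the uniform policy has $C^*\le2^H$ on them.

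**The best possible tolerance.** With two actions, Corollary 1(b) tolerates $\kappa=\Omega(\varepsilon/H)$, and this order is optimal. To see why, draw each state independently from a huge set. Give the two actions the same constant feature and mean rewards $1/2\pm\kappa$, with the better action chosen at random for each state. The assumptions hold with $C^*=2$. A learned policy almost never meets a state seen in training, so it loses nearly $H\kappa$ in expectation.

**Open problems.** We do not know whether, with two actions, a polynomial-time learner without resets can have a tolerance ${\rm poly}(\varepsilon/H)$. Theorem 2 does not exclude this, since its instances have many actions. It is also open whether Corollary 1(a) holds with $\gamma=0$ in polynomial time. For even $m$ and sample size linear in $d$, our bounds leave the best exponent of $|\mathcal A|$ between $1/(m+2)$ and $1/(m-1)$.

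## 8 Conclusion

A second try at each action lets per-horizon freezing tolerate a level of misspecification that depends on neither the dimension nor the concentrability coefficient. Forks placed upstream of the active horizon compound, so the tree controls high moments of the critic's error while repeating each action only a few times. Under the planted constraint satisfaction conjecture, the resulting number of tries is optimal up to an additive constant among efficient learners with sample size linear in $d$.

## References

P. Amortila, T. Cao, and A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.

J. A. Bagnell, S. Kakade, A. Ng, and J. Schneider. Policy search by dynamic programming. *NeurIPS*, 2003.

L. Baird. Residual algorithms: Reinforcement learning with function approximation. *ICML*, 1995.

A. Benedek and R. Panzone. The spaces $L^p$, with mixed norm. *Duke Mathematical Journal*, 1961.

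A. Daniely, N. Linial, and S. Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. *NeurIPS*, 2013.

I. Diakonikolas, D. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

S. Du, S. Kakade, R. Wang, and L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? arXiv:1910.03016, 2019.

V. Feldman, W. Perkins, and S. Vempala. On the complexity of random satisfiability problems with planted solutions. *SIAM Journal on Computing*, 2018.

S. Kakade, A. Kalai, V. Kanade, and O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. *NeurIPS*, 2011.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Y. Ke, Z. Zhang, and R. Wang. Frozen policy iteration: Computationally efficient RL under linear $Q^\pi$ realizability for deterministic dynamics. arXiv:2603.00716, 2026.

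M. Kearns, Y. Mansour, and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.

P. Kothari, R. Mori, R. O'Donnell, and D. Witmer. Sum of squares lower bounds for refuting any CSP. *STOC*, 2017.

T. Lattimore, C. Szepesvári, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.

D. Maran and C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. arXiv:2612.22499, 2026.

G. Weisz, A. György, T. Kozuno, and C. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. *NeurIPS*, 2022.

D. Xia, R. Qiu, and H. Tong. Frozen policy iteration for MDPs with stochastic transitions under linear $Q^\pi$ realizability. Manuscript, April 2026.

D. Yin, B. Hao, Y. Abbasi-Yadkori, N. Lazić, and C. Szepesvári. Efficient local planning with linear function approximation. *ALT*, 2022.

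Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.
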